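# Completeness of the central class: A local dichotomy for semialgebraic regressions, with order and rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear sufficient dimension reduction, generalized sliced inverse regression spans the central class exactly when that class is complete. We study when it is. Let $Y=F(U,\varepsilon)\in\mathbb R^q$ depend on the predictor through an index $U\in\mathbb R^d$, where $F$ is semialgebraic (for example, a ReLU network) and $\varepsilon$ is uniform on a bounded semialgebraic set. For all $d$ and $q$, we prove that almost every index value has a neighborhood on which exactly one of two alternatives holds. Either the conditional law satisfies a linear differential equation in the index, or the central class is complete for every distribution of $U$ on that neighborhood. If $d>q$, the first alternative always holds, with normal as well as uniform errors. One ingredient is an extension of the Lehmann–Scheffé theorem, on compact sets, to analytic kernels that are exponential only asymptotically. We also characterize completeness on compact sets for a class of exponential families that includes gamma and beta regression. Both can be complete with $d=2$ and $q=1$.

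## 1. Introduction

This paper concerns the completeness assumption of nonlinear sufficient dimension reduction (SDR). For semialgebraic regressions with uniform errors, we show that linear differential equations are the only obstruction to it near almost every point. The index and the response may have any dimension.

Lee, Li and Chiaromonte (2013) call a $\sigma$-field $\mathcal G\subseteq\sigma(X)$ sufficient if $Y\perp\!\!\!\perp X\mid\mathcal G$. The smallest one is the central $\sigma$-field, and its centered square-integrable functions form the *central class* $\mathfrak S_{Y|X}$. Their generalized sliced inverse regression (GSIR) targets the *regression class* $\mathfrak C_{Y|X}$, the closed span of the centered functions $E[\psi(Y)|X]$. One always has $\mathfrak C_{Y|X}\subseteq\mathfrak S_{Y|X}$. Equality holds exactly when the central class is *complete*:
$$f\in\mathfrak S_{Y|X},\quad E[f(X)|Y]=0\quad\Longrightarrow\quad f(X)=0 .$$
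They support this assumption with two examples, and it remains in use; see Choi, Tang and Li (2026). In both examples the index has as many coordinates as the response and the error is additive.

The same property governs unbiased estimation, mixture identifiability and instrumental regression. Sufficient conditions are known for exponential families [Lehmann and Scheffé (1955), Newey and Powell (2003)] and for location, additive and related models [Mattner (1993), D'Haultfoeuille (2011), Hu and Shiu (2018)]. Andrews (2011) and Chen et al. (2014) prove genericity results, which do not decide a given model. Nguyen and Nguyen (2026) treat normal location–scale mixtures in detail.

In the other direction, a differential equation satisfied by the kernel destroys completeness. This idea goes back to Wijsman (1958). It is developed for mixtures by Le et al. (2026), the work closest to ours. Our main theorem is a converse to it. We know of no published converse for a general class of multi-index models.

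In Section 2 we restate completeness in terms of measures and show that a differential equation makes the regression class very small. In Section 3 we prove an *order condition*: a semialgebraic model with uniform or normal errors satisfies such an equation whenever the index has more coordinates than the response.

In Section 4 we give a *rank condition* that implies completeness for analytic kernels on compact sets. It involves only a large-parameter limit of the kernel and needs no algebraic structure. In Section 5 we prove the main theorem. For semialgebraic models with uniform errors, the absence of a differential equation forces the local rank condition at almost every point.

In Section 6 we give a global criterion, on compact sets, for exponential families with rational and logarithmic statistics. There the order condition can fail. Section 7 discusses what remains open.

## 2. Null measures and degenerate models

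Let $U=h(X)$ take values in an open set $\Theta\subseteq\mathbb R^d$, and let the law of $Y\in\mathbb R^q$ given $X$ be $P_U$. We call $\{P_u\}$ the *model* and the law $\pi$ of $U$ the *design*.

Whenever we speak of the central class, we assume that $u\mapsto P_u$ is one-to-one. Then $U$ is a measurable function of $P_U$, which is measurable with respect to every sufficient $\sigma$-field. So $\sigma(U)$ is the central $\sigma$-field, up to sets of probability zero.

**Definition 1.** A finite complex measure $\nu$ on $\Theta$ is *null* if $\int P_u\,\nu(du)=0$. The model is *complete on* $K$ if no nonzero null measure is concentrated on $K$.

We have $E[f(U)|Y]=0$ if and only if $f\,d\pi$ is null. Hence the model is complete on $K$ if and only if the central class is complete for every design on $K$. For the "if" part, take $\pi\propto|\nu|$. It is also equivalent to say that mixing distributions on $K$ are identifiable.

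**Definition 2.** The model is *degenerate* on a connected open set $O$ if there is a nonzero linear differential operator $L$ in $u$, with analytic coefficients on $O$, such that $(L^t\chi)(u)\,du$ is null for all $\chi\in C_c^\infty(O)$. Here $L^t$ is the formal transpose.

Thus every regression function $u\mapsto\int\psi\,dP_u$, with $\psi$ bounded, weakly solves one fixed equation. For $N(u_1,u_2)$ this is the heat equation. For the Cauchy location–scale family it is Laplace's equation.

**Proposition 1.** *Suppose the model is degenerate on $O$ and $\pi$ has a positive continuous density $w$ on $O$. Then $\mathfrak C_{Y|X}$ has infinite codimension in $\mathfrak S_{Y|X}$. Moreover, for almost every $\xi\in\mathbb R^d$ and every $f\in L_2(\pi)$ vanishing off $O$, the projection of $f(U)e^{i\lambda\xi^{\mathsf T}U}$ on $\mathfrak C_{Y|X}$ tends to zero in norm as $\lambda\to\infty$.*

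*Proof.* Each function $(L^t\chi)/w$ lies in $\mathfrak S_{Y|X}\ominus\mathfrak C_{Y|X}$. Taking disjoint supports gives the first claim.

Let $L$ have order $m$ and principal symbol $\sigma$. Then
$$(-i\lambda)^{-m}L^t(\chi e^{i\lambda\xi^{\mathsf T}u})=\chi\,\sigma(u,\xi)e^{i\lambda\xi^{\mathsf T}u}+O(1/\lambda).$$
This proves the second claim for $f=\chi\sigma(\cdot,\xi)/w$. For almost every $\xi$, the analytic function $\sigma(\cdot,\xi)$ is nonzero almost everywhere, so such $f$ are dense. ∎

## 3. The order condition

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

**Definition 3.** The model is *semialgebraic* if $P_u$ is the law of $F(u,\varepsilon)$ for a semialgebraic map $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^q$. It has *uniform errors* if $\varepsilon$ is uniform on a bounded semialgebraic set of positive volume. It has *normal errors* if $\varepsilon\sim N(0,I_m)$.

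Polynomials, splines, ratios, roots, thresholds and ReLU networks are all allowed. The error dimension $m$ is arbitrary, and $P_u$ need not have a density. The next proof uses the dimension count of Bernstein (1972) and the elimination argument of Zeilberger (1990).

**Theorem 1.** *If $d>q$, a semialgebraic model with uniform or normal errors is degenerate on $\mathbb R^d$, and $L$ can be taken to have polynomial coefficients.*

*Proof.* Up to a constant factor, the conditional distribution function is
$$C(u,y)=\int 1_A(u,y,e)\exp Q(e)\,de ,\tag{1}$$
where $A$ is semialgebraic. Either $Q=-\|e\|^2/2$, or $Q=0$ and $A$ is bounded in $e$. A product of signs is the sign of the product. Hence $1_A$ is almost everywhere a finite linear combination of functions $\operatorname{sgn}f$, with $f$ a nonzero polynomial.

Consider the operators $u^\alpha\partial_u^\beta\partial_e^\gamma$ with $|\alpha|+|\beta|+|\gamma|\le N$. Apply them to $w_s=\operatorname{sgn}(f)|f|^s\exp Q$. For $s>N$, each result is $w_sf^{-N}$ times a polynomial of degree $O(N)$. The results therefore span a space of dimension $O(N^{d+q+m})$.

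Their pairings with test functions are analytic in $s>0$ and continuous at $s=0$. So the minors expressing this dimension bound also vanish at $s=0$. Summing over $f$, the bound holds for $w=1_A\exp Q$.

The number of operators is of order $N^{2d+m}$, and $d>q$. Thus for large $N$ we obtain
$$\sum_\gamma\partial_e^\gamma L_\gamma(u,\partial_u)\,w=0$$
in the sense of distributions, with some $L_\gamma\ne0$. Choose such a $\gamma$ with $|\gamma|$ minimal. Pair the identity with $\chi(u)\psi(y)\prod_je_j^{\gamma_j}$, which the decay of $w$ in $e$ permits. Only the term indexed by $\gamma$ survives.

Hence $\int(L_\gamma^t\chi)(u)C(u,y)\,du=0$ for almost every $y$. By right continuity this holds for every $y$. ∎

In particular, suppose such a model has a scalar response and at least two indices. Then its central class is incomplete whenever the design has a positive continuous density on some ball.

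## 4. The rank condition

We now turn to sufficient conditions. The argument is related to analytic microlocal uniqueness theorems [Sjöstrand (1982), Boman and Quinto (1987), Mazzucchelli, Salo and Tzou (2023)]. We need a version that allows an arbitrary holomorphic $o(\lambda)$ term in the exponent, along a single sequence of values of $\lambda$. We prove it directly. For points, $|\cdot|$ denotes the maximum norm.

### 4.1. A moment inequality

**Lemma 1.** *Let $\varphi_n\to\varphi$ uniformly near the origin of $\mathbb C^d\times\mathbb C^d$. Suppose each $\varphi_n$ is holomorphic, $\varphi_n(0,\eta)=0$, and $\partial_u\partial_\eta\varphi(0,0)$ is invertible. For every neighborhood $\Omega$ of $0\in\mathbb C^d$ there are $r,\rho_0,c>0$ with the following property.*

*For all large $n$, all $\lambda>0$ and $0<\rho\le\rho_0$, all finite measures $\nu$ on $\{|u|\le r\}$ and all $f$ holomorphic on $\Omega$,*
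$$\Big|\int fe^{\lambda\varphi_n(u,0)}d\nu\Big|\le2^d\sup_\Omega|f|\cdot\max\{I,\ e^{-c\rho\lambda}W\},\tag{2}$$
*where*
$$I=\sup_{|\eta|\le\rho}\Big|\int e^{\lambda\varphi_n(u,\eta)}d\nu\Big|,\qquad W=\int|e^{\lambda\varphi_n(u,0)}|\,d|\nu| .$$

*Proof.* All constants below are independent of large $n$. Put $w=\partial_\eta\varphi_n(u,\eta)$. By the inverse function theorem, $(w,\eta)$ are coordinates on a polydisc of radius $4R$ on which $u\in\Omega$. There
$$\partial_{\eta_j}\partial_{\eta_i}\varphi_n=\sum_{\gamma,\delta}c^{ij}_{\gamma\delta}w^\gamma\eta^\delta,\qquad|c^{ij}_{\gamma\delta}|\le M(4R)^{-|\gamma|-|\delta|}.$$
Since $w(0,\eta)=0$, for small $r,\rho$ and $|u|\le r$, $|\eta|\le\rho$ we have
$$|w|\le C_1r,\qquad|\varphi_n(u,\eta)-\varphi_n(u,0)|\le C_1r\rho .$$
Take $r$ and $\rho_0$ small, with $C_1r\le R/12$ and $\rho_0\le\min\{R,R/(3^dM)\}$. Put $\theta=\rho R/4$ and $N=\lfloor\theta\lambda\rfloor$. Define
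$$m_\alpha(\eta)=\int w^\alpha e^{\lambda\varphi_n}d\nu,\qquad x_{\alpha\beta}=\frac{|\partial^\beta m_\alpha(0)|}{R^{|\alpha|}(\lambda R/2)^{|\beta|}},\qquad X^*=\sup_{\alpha,\,|\beta|\le N}x_{\alpha\beta}.$$

For $|\beta|\le N$ we have $\beta!\le(\theta\lambda)^{|\beta|}$. Cauchy's inequality then gives
$$x_{0\beta}\le I,\qquad x_{\alpha\beta}\le2^{-|\alpha|-|\beta|}e^{R\rho\lambda/12}W.$$
So $X^*<\infty$. Also $x_{\alpha\beta}\le e^{-c\rho\lambda}W$, with $c=R/12$, whenever $|\alpha|+|\beta|>N$.

For the remaining indices, differentiate under the integral, writing $e_j$ for the unit vectors:
$$\lambda m_{\alpha+e_j}=\partial_jm_\alpha-\sum_i\alpha_i\sum_{\gamma,\delta}c^{ij}_{\gamma\delta}\,\eta^\delta m_{\alpha-e_i+\gamma}.$$
Apply $\partial^\beta$ at $0$, where $|\alpha|+1+|\beta|\le N$. Using $\beta!/(\beta-\delta)!\le(\theta\lambda)^{|\delta|}$, we obtain
$$x_{\alpha+e_j,\beta}\le\frac{X^*}2+\frac{\theta MX^*}{R^2}\sum_{\gamma,\delta}4^{-|\gamma|}\Big(\frac{\theta}{2R^2}\Big)^{|\delta|}\le\frac34X^*.$$
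Consequently $X^*\le\max\{I,e^{-c\rho\lambda}W\}$.

Finally, expand $f=\sum f_\alpha w(u,0)^\alpha$. Since $|f_\alpha|\le(4R)^{-|\alpha|}\sup_\Omega|f|$, summation gives (2). ∎

### 4.2. Asymptotically exponential kernels

**Theorem 2.** *Let $K\subset\Theta$ be compact, $\Omega\subseteq\mathbb C^d$ a neighborhood of $K$, and $V\subseteq\mathbb C^k$ open. Let $\lambda_n\to\infty$, and let holomorphic functions $\varphi_n$ converge uniformly to $\varphi$ on $\Omega\times V$. Suppose that every null measure $\nu$ on $K$ satisfies*
$$\int e^{\lambda_n\varphi_n(u,\eta)}\nu(du)=0\qquad\text{for all }n\text{ and all }\eta\in V.\tag{3}$$

*(a) If $\partial_u\partial_\eta\varphi$ has rank $d$ at $(u_0,\eta_0)\in K\times V$, then the model is complete on the intersection of $K$ with a neighborhood of $u_0$.*

*(b) Suppose $\varphi$ is real on $K\times(V\cap\mathbb R^k)$. If, for some real $\eta_0\in V$, the map $u\mapsto\partial_\eta\varphi(u,\eta_0)$ is one-to-one and of rank $d$ on $K$, then the model is complete on $K$.*

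*Proof.* We begin with a step common to both parts. Given a point of rank $d$, move it to the origin, restrict $\eta$ to $d$ suitable coordinates, and subtract $\varphi_n(0,\eta)$. This preserves (3).

Put $t(u)=\varphi(u,0)$, and apply Lemma 1 on a bounded neighborhood where $|t|\le1$. For a measure $\nu_0$ on $\{|u|\le r\}$ and a polynomial $Q$, let
$$\Lambda(z)=\int Qe^{zt}d\nu_0 .$$
Suppose the maximum in (2), for $\nu_0$ and $\lambda=\lambda_n$, is $O(e^{-3\kappa\lambda_n})$ with $0<\kappa<1$. Taking $f=Q\exp\{zt-\lambda_n\varphi_n(\cdot,0)\}$ gives
$$\sup_{|z-\lambda_n|\le\kappa\lambda_n}|\Lambda(z)|=O(e^{-\kappa\lambda_n}).\tag{4}$$

(a) Let $\nu_0$ be null on $K\cap\{|u|\le r'\}$, and let $\tau$ be the supremum of $|t|$ there. Then $I=0$ and $W\le e^{(\tau+o(1))\lambda_n}$. So (4) holds with a constant $\kappa$ that does not depend on small $r'$.

Also $|\Lambda(z)|\le Ce^{3\tau\lambda_n}$ for $|z-\lambda_n|\le2\lambda_n$. The three-circles theorem gives
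$$|\Lambda(0)|\le C'e^{(3\tau-a\kappa)\lambda_n},\qquad a=\frac{\log2}{\log(2/\kappa)}.$$
Choose $r'$ so that $3\tau<a\kappa$. Then $\int Q\,d\nu_0=0$ for every $Q$, and $\nu_0=0$.

(b) Let $\nu\ne0$ be null on $K$. By compactness, the hypothesis on $\eta_0$ also holds at nearby points. The function $\eta\mapsto\max_{u\in\operatorname{supp}\nu}\varphi(u,\eta)$ is locally Lipschitz, so it is differentiable at some real $\eta_1$ near $\eta_0$. Its gradient there equals $\partial_\eta\varphi(u,\eta_1)$ at every maximizer $u$. Hence the maximizer $u_1$ is unique.

Carry out the common step at $(u_1,\eta_1)$, with $\nu_0$ the restriction of $\nu$ to $\{|u|\le r\}$. On $\operatorname{supp}\nu$ we have $t\le0$, with equality only at $0$. Thus $W\le e^{o(\lambda_n)}$.

For some $\delta>0$, small $\rho$ and large $n$, we have $\operatorname{Re}\varphi_n(u,\eta)\le-\delta$ when $|\eta|\le\rho$ and $u\in\operatorname{supp}(\nu-\nu_0)$. By (3), $I=O(e^{-\delta\lambda_n})$. So (4) holds with $\kappa$ independent of $Q$.

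The function $\Lambda$ is bounded on $\operatorname{Re}z\ge0$. Put
$$b_n(z)=\frac{\lambda_n-z}{\lambda_n+z},\qquad s=\frac{\kappa}{\log(3/\kappa)},\qquad J_n=\lfloor s\lambda_n\rfloor .$$
The set $\{|b_n|\le\kappa/3\}$ lies in the disc in (4). Hence $|\Lambda/b_n^{J_n}|$ is bounded, uniformly in $n$, on the boundary of $\{\operatorname{Re}z>0,\ |b_n|>\kappa/3\}$. By the Phragmén–Lindelöf principle the same bound holds inside. Letting $n\to\infty$ gives
$$|\Lambda(z)|\le Ce^{-2s\operatorname{Re}z},\qquad\operatorname{Re}z\ge0.$$

By the Paley–Wiener theorem, the image of $Q\nu_0$ under $t$ vanishes on $(-2s,0]$. So $\int_{\{t>-2s\}}Q\,d\nu_0=0$ for every $Q$. Thus $\nu$ vanishes near $u_1$, which contradicts $u_1\in\operatorname{supp}\nu$. ∎

**Corollary 1.** *Let $K$ and $\Omega$ be as in Theorem 2. The model is complete on $K$ in each of the following cases.*

*(i) Let $V\subset\mathbb C^q\setminus\{0\}$ be a ball with real center and $\mathcal C=\{\lambda\eta:\lambda\ge1,\eta\in V\}$. For real $y\in\mathcal C$, the density of $P_u$ is*
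$$k_0(y)\exp\{v(u)^{\mathsf T}y+R(u,y)\},\qquad k_0>0.$$
*Here $v$ and $R$ are holomorphic on $\Omega$ and $\Omega\times\mathcal C$, $\sup_\Omega|R(\cdot,y)|=o(|y|)$, and $v$ is real, one-to-one and of rank $d$ on $K$.*

*(ii) $P_u=N(\mu(u),\Sigma(u))$ with $\mu$ and $\Sigma$ analytic, and $u\mapsto\Sigma(u)\eta_0$ is one-to-one and of rank $d$ on $K$ for some $\eta_0\in\mathbb R^q$.*

*Proof.* Take $\lambda_n=n$ and shrink the domains if necessary. In (i), use $\varphi_n=v^{\mathsf T}\eta+R(u,n\eta)/n$. In (ii), use the moment generating function at $\sqrt n\,\eta$, for which $\varphi=\eta^{\mathsf T}\Sigma(u)\eta/2$. In both cases (3) holds for real $\eta$ and extends by analyticity. ∎

When $R$ does not depend on $y$, case (i) is the Lehmann–Scheffé theorem on a compact set. In general it involves only the tail of the density in one cone.

## 5. The dichotomy for semialgebraic models

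**Theorem 3.** *Consider a semialgebraic model with uniform errors, with $d$, $q$ and $m$ arbitrary. Lebesgue-almost every $u\in\mathbb R^d$ has a neighborhood on which the model is either degenerate or complete, and not both. If $d>q$, it is degenerate.*

The two alternatives are clearly exclusive, and the last assertion is Theorem 1. To prove the rest, we continue a family of regression functions to complex parameter values and study their singularities. If these do not move with $u$ in all directions, we obtain a differential equation. If they do, we obtain the hypothesis of Theorem 2(a).

### 5.1. Results on systems of differential equations

We use algebraic $D$-modules over $\mathbb C$, for which Hotta, Takeuchi and Tanisaki (2008) is a general reference. The characteristic variety $\operatorname{Ch}M$ of a holonomic module on a smooth variety $B$ has pure dimension $\dim B$. Each component is the conormal variety of its projection to $B$. The whole variety lies in the union of the conormal bundles of a stratification. We also need the following facts.

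**(D1)** Regular holonomic modules are stable under subquotients, extensions, localization, and direct and inverse images. Off a hypersurface they are regular connections, and regular connections are equivalent to local systems. Near a smooth point of the hypersurface, with local equation $z=0$, each solution is a finite sum of terms $z^\sigma(\log z)^lb$ with $b$ holomorphic. See Deligne (1970) and Hotta et al. (2008), Chapters 5 and 6.

**(D2)** The characteristic variety of a direct image under $B\times\mathbb P^q\to B$ contains only covectors whose pullback at some point lies in $\operatorname{Ch}M$ [Kashiwara (1976), Theorem 4.2]. That of a noncharacteristic restriction contains only restrictions of covectors in $\operatorname{Ch}M$ [Hotta et al. (2008), Theorem 2.4.6].

**(D3)** For a nonzero polynomial $f$, the module $D[s]f^s/sD[s]f^s$ is regular holonomic. Indeed, $D[s]f^s$ has finite colength in $D[s]f^{s-N}$, so their reductions modulo $s$ have the same composition factors. For large $N$ the second reduction is $\mathcal O[1/f]$; see Kashiwara (1976).

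**(D4)** Let $S$ be a smooth variety. Let $\mathcal N$ be a coherent module over the sheaf $\mathcal O\langle\partial_u\rangle$ of operators on $\mathbb C^d\times S$ that differentiate only in $u$. Let $\Sigma\subseteq T^*\mathbb C^d\times S$ be the support of its graded module for a good filtration.

- If $\mathcal N$ is contained in a regular holonomic $D$-module, each component of $\Sigma$ is a relative conormal variety. In particular, its dimension is $d$ plus the dimension of its image in $S$ [Sabbah (1987), Théorème 3.2; see also Wu (2022)].
- If, on affine charts, all nonzero submodules of $\mathcal N$ have graded supports of the same dimension, then $\Sigma$ is equidimensional. This is the Gabber–Kashiwara theorem [Björk (1993), Appendix IV].

### 5.2. A transform of the model

Replacing $Y$ by $Y/(1+\|Y\|)$ does not change the null measures, so we assume $\|Y\|\le1$. Let $\mathcal P$ be the space of complex polynomials in $y$ of degree at most two, and put $B=\mathbb C^d\times\mathcal P$. For real $p\in\mathcal P$ that are positive on the closed unit ball, define
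$$g(u,p)=\int\frac{P_u(dy)}{p(y)}.$$

As in the proof of Theorem 1, every relation satisfied by the formal symbol $f^s$ specializes at $s=0$ to a relation satisfied by $\operatorname{sgn}f$. By (D3), the indicator $1_A$ in (1) generates a regular holonomic module. Integration over $e$ factors through the direct image, so the same is true of $C$. It is then also true of the distribution $\partial_{y_1}\cdots\partial_{y_q}C=P_u(dy)\,du$. Call the module generated by this distribution $M$, and put
$$M_1=(M\otimes\mathbb C[\mathcal P])[1/p(y)],\qquad G=M_1\Big/\sum_j\partial_{y_j}M_1 .$$

By (D1), $G$ is regular holonomic on $B$, and it is a connection off a hypersurface $Z$. Integration over $y$ is a $D_B$-linear map on $G$ whose image contains $g$. So, as a distribution, $g$ is analytic off $Z$.

For $u$ outside a closed set of measure zero, $F$ is continuous at $(u,e)$ for almost every $e$, and so $g$ is continuous. Hence almost every $u$ lies in a ball $O$ such that $g$ is analytic on $O\times O'$, for some real ball $O'\subset\mathcal P$ with $O\times O'$ disjoint from $Z$. It suffices to prove the theorem on one such $O$.

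Let $G'=D_Bg$ be the module generated by this analytic function. It is a subquotient of $G$, hence regular holonomic. It has no $\mathcal O$-torsion, because its elements are analytic functions on a connected set. We call a component of $\operatorname{Ch}G'$ *dominant* if its projection to $T^*\mathbb C^d$ is dense.

**Lemma 2.** *If no component of $\operatorname{Ch}G'$ is dominant, the model is degenerate on $O$.*

*Proof.* There is a nonzero polynomial $a(u,\xi)$, homogeneous in $\xi$, that vanishes on the projection of $\operatorname{Ch}G'$. Compactify $\mathcal P$ to a projective space $S$, and extend $G'$ by direct image. Let $\mathcal N=\mathcal O\langle\partial_u\rangle g$, with the filtration $\mathcal N_n=\sum_{|\alpha|\le n}\mathcal O\,\partial_u^\alpha g$. Define $\Sigma$ as in (D4).

Every nonzero submodule of $\mathcal N$ is torsion-free. Its graded support therefore contains the zero section, which has dimension $d+\dim S$. By the first part of (D4), no larger dimension occurs. By the second part, every component of $\Sigma$ has dimension $d+\dim S$. By the first part again, every component maps densely to $S$.

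Take $p\in\mathcal P$ outside a suitable countable union of proper subvarieties. By generic flatness, $\operatorname{gr}\mathcal N$ and the countably generated module $G'/\mathcal N$ are flat over $S$ at $p$. By generic smoothness, $\mathbb C^d\times\{p\}$ is noncharacteristic for $G'$.

Flatness shows that the fiber $\Sigma_p$ is the characteristic variety of $\mathcal N/\mathfrak m_p\mathcal N$, and that this module embeds in $G'/\mathfrak m_pG'$. By (D2), $a=0$ on $\Sigma_p$. These fibers are Zariski dense in every component, so $a=0$ on $\Sigma$.

Since $S$ is projective, the global sections of $\operatorname{gr}\mathcal N$ form a finitely generated graded $\mathbb C[u,\xi]$-module. A power of $a$ annihilates it. Hence the global sections of $\mathcal N_n$ have rank $O(n^{d-1})$ over $\mathbb C[u]$. They include the $\binom{n+d}d$ derivatives $\partial_u^\alpha g$ with $|\alpha|\le n$. For large $n$ we therefore obtain $Lg=0$, where $L=L(u,\partial_u)\ne0$ does not depend on $p$.

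Let $\chi\in C_c^\infty(O)$ and $\mu=\int(L^t\chi)(u)P_u\,du$. Then $\int p^{-1}d\mu=0$ for $p\in O'$. Differentiating in $p$ at $p_0\in O'$ shows that $\mu/p_0$ annihilates the algebra generated by $\{r/p_0:r\in\mathcal P\}$. By the Stone–Weierstrass theorem, $\mu=0$. ∎

The next lemma explains the use of quadratic polynomials. It is an instance of projective duality for Radon transforms of $D$-modules; compare Brylinski (1986).

**Lemma 3.** *A dominant component of $\operatorname{Ch}G'$ is the conormal variety of a hypersurface in $B$.*

*Proof.* Extend $M$ by direct image to $\mathbb C^d\times\mathbb P^q$. Choose a stratification with connected strata $T$ whose conormal bundles contain its characteristic variety. After removing a proper algebraic subset of $\mathbb C^d$, we may assume that each stratum maps submersively to $\mathbb C^d$. A conormal covector $(\xi,\eta)$ of $T$ is then determined by $\eta$, and $\eta$ is conormal to the fiber $T_u$.

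In a chart of $\mathbb P^q$, let $P(y)$ represent the homogenization of $p$. It can serve as one of the coordinates in the $\mathcal P$ direction. So $M_1$ is locally an external product of $M$, $\mathcal O[1/P]$ and $\mathcal O$. Its characteristic covectors have the form $\xi\,du+\eta\,dy+\tau\,dP$, where $(\xi,\eta)$ is conormal to a stratum and $\tau P(y)=0$. By (D2), only those with $\eta+\tau\,d_yP=0$ contribute to $\operatorname{Ch}G$.

If $\tau=0$, then $\eta=0$ and $\xi=0$, and we obtain the zero section. Otherwise $(u,y,p)$ belongs to
$$I_T=\{(u,y,p):(u,y)\in T,\ P(y)=0,\ d_yP|_{T_u}=0\}.$$
This is a vector bundle over $T$, of total dimension $\dim B-1$. Adding $\tau$ gives an irreducible variety of dimension $\dim B$. A dominant component must therefore be the closure of the image of one of these varieties.

Quadratic polynomials realize all 2-jets. Hence at some point of $I_T$, $y$ is a nondegenerate, and thus isolated, critical point of $P|_{T_u}$. So $I_T\to B$ is generically finite, and the closure of its image is a hypersurface. ∎

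### 5.3. Proof of Theorem 3

By Lemmas 2 and 3, we may assume that $\operatorname{Ch}G'$ contains the dominant conormal variety of an irreducible hypersurface $H\subseteq Z$. We show that the model is complete near almost every point of $O$.

Dominance implies that $H$ maps densely to $\mathbb C^d$. So there are coordinates $p=(p_1,p')$ and a dense Zariski open set $H^\circ\subseteq H$ near each point of which $Z$ is a graph $p_1=a(u,p')$. The conormal variety projects to the points $(u,-\tau\partial_ua)$. By dominance, we may shrink $H^\circ$ so that
$$(\tau,p')\mapsto\tau\,\partial_ua(u,p')\quad\text{has rank }d\text{ for }\tau\ne0.\tag{5}$$

*Step 1: some branch of $g$ is singular along $H^\circ$.* The branches of $g$ span a local subsystem of the solutions of $G'$ on $B\setminus Z$. By (D1), its annihilator is an algebraic subconnection. The sections of this subconnection vanish as functions on $O\times O'$, so it is zero. Thus the branches span all solutions.

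Suppose that all branches extended holomorphically across a point of $H^\circ$. A basis of $r$ of them would define a $D$-linear map from $G'$ to $\mathcal O^r$ near that point, injective off $H$. Since $G'$ is torsion-free, the map would be injective. Then $\operatorname{Ch}G'$ would be the zero section there, a contradiction.

*Step 2: such a branch can be reached with $u$ fixed.* The triple $(B,Z,H^\circ)$ is topologically locally trivial over a dense Zariski open set $\mathcal U\subseteq\mathbb C^d$ [Verdier (1976)]. Call a germ of a branch *singular on its fiber* if some continuation of it with $u$ fixed is singular at a point of $H^\circ$.

By the expansion in (D1), singularity of a given branch is a locally constant property along $H^\circ$. Over a trivializing ball in $\mathcal U$, a germ is therefore singular on its fiber exactly when some continuation over that ball is singular along $H^\circ$. So the property is preserved by continuation along every path over $\mathcal U$ that avoids $Z$. By Step 1 some germ has it. Hence $g$ has it at every $u_0\in O\cap\mathcal U$.

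*Step 3: a contour integral.* Fix such a $u_0$. Continue $g$ in $p$ to a branch that is singular at $(u_0,a_0,p_0')\in H^\circ$. Fix a small $\delta>0$. Let $\Gamma$ be the path in the $p_1$-plane that runs from $a_0-\delta$ to $a_0-\delta/4$, circles $a_0$ once counterclockwise, and returns to $a_0-\delta$. For $(u,\tau,p')$ near $(u_0,1,p_0')$, put
$$k_\lambda(u,\tau,p')=\int_\Gamma e^{\lambda\tau p_1}g(u,p_1,p')\,dp_1 .$$

A null measure on a sufficiently small real ball about $u_0$ annihilates $g(\cdot,p)$ for $p\in O'$. By analytic continuation along the fixed paths just described, it annihilates $k_\lambda$.

Write $z=p_1-a(u,p')$. By (D1), the branch is a convergent series of terms $z^\sigma(\log z)^lb_{\sigma l}(u,p')$. The powers $l$ are bounded, and $\sigma$ ranges over finitely many translates of $\{0,1,2,\dots\}$. Watson's lemma for loop integrals gives a locally uniform asymptotic expansion of $e^{-\lambda\tau a}k_\lambda$ as $\lambda\to\infty$. It is obtained by the substitution
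$$z^\sigma(\log z)^l\ \longmapsto\ 2\pi i\,\partial_\sigma^l\big\{(\lambda\tau)^{-\sigma-1}/\Gamma(-\sigma)\big\},$$
where $\Gamma(\cdot)$ is the gamma function.

The right side is $(\lambda\tau)^{-\sigma-1}$ times a polynomial in $\log(\lambda\tau)$. Its degree is $l$, unless $\sigma$ is a nonnegative integer, in which case it is $l-1$. Thus the substitution annihilates only the holomorphic part of the series. As the branch is singular, the resulting expansion
$$\sum_{\kappa,l}c_{\kappa l}(u,p')(\lambda\tau)^\kappa\{\log(\lambda\tau)\}^l$$
is not zero.

Among its nonzero terms, keep those with the largest $\operatorname{Re}\kappa$, say $\kappa_0$. Among these, keep those with the largest $l$, say $l_0$. Choose $\lambda_n\to\infty$ so that $\lambda_n^{i\operatorname{Im}\kappa}$ converges to some $\omega_\kappa$ for each of the finitely many remaining $\kappa$. Then, locally uniformly,
$$\frac{e^{-\lambda_n\tau a}k_{\lambda_n}}{\lambda_n^{\kappa_0}(\log\lambda_n)^{l_0}}\ \longrightarrow\ \beta(u,\tau,p')=\sum_\kappa\omega_\kappa c_{\kappa l_0}(u,p')\tau^\kappa .$$

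The powers $\tau^\kappa$ are linearly independent, so $\beta\not\equiv0$. For almost every real $u_1$ near $u_0$ there is therefore a point $(u_1,\tau_1,p_1')$ at which $\beta\ne0$. Near this point,
$$k_{\lambda_n}=e^{\lambda_n\varphi_n},\qquad\varphi_n\text{ holomorphic},\qquad\varphi_n\to\tau\,a(u,p').$$
By (5), Theorem 2(a) applies with $\eta=(\tau,p')$. Hence the model is complete near $u_1$. ∎

The conclusion of Theorem 3 cannot be made global. Let $P_u$ be uniform on $[u,u+1]$ for $0<u<2$, and uniform on $[u-2,u]$ for $2\le u<3$. This model is one-to-one and is complete near every $u\ne2$. Yet $\delta_u+\delta_{u+1}-2\delta_{u+2}$ is null for $0<u<1$.

## 6. Beyond the order condition: Gamma and beta regression

Some hypothesis on the model is needed in Theorem 1. Le et al. (2026) show that the scalar exponential family with statistics $y$ and $e^{y^2}$ has identifiable mixtures on a rectangle. We now show that standard regressions can behave in the same way, and we determine exactly when.

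Let $J\subseteq\mathbb R^q$ be open, and let $T=(T_1,\dots,T_a)$ consist of real rational functions without poles on $J$. Let $S_1,\dots,S_b$ be nonconstant, squarefree, pairwise coprime real polynomials that are positive on $J$. For $u=(x,v)$ in an open set $\Theta\subseteq\mathbb R^a\times\mathbb R^b$, suppose that $P_u$ has density
$$c(u)\,k_0(y)\,e^{x^{\mathsf T}T(y)}S(y)^v,\qquad y\in J,\tag{6}$$
where $k_0>0$ and $S^v=\prod_jS_j^{v_j}$. Call a finite set $E\subset\mathbb Z^b$ *dependent* if $\sum_{n\in E}r_n(T)S^n\equiv0$ for some polynomials $r_n$ that are not all zero.

**Theorem 4.** *Model (6) is complete on every compact subset of $\Theta$ if and only if $\Theta$ contains no set $\{x\}\times(v+E)$ with $E$ dependent.*

*Proof.* Necessity is the familiar construction from a differential-difference equation. Given such a set, take a nonzero smooth $\chi$ supported near $(x,v)$. The function
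$$(x',v')\mapsto c(x',v')^{-1}\sum_{n\in E}r_n(-\partial_{x'})\chi(x',v'-n)$$
is the density of a null measure. It is nonzero, because its terms have disjoint supports and no nonzero constant-coefficient operator annihilates $\chi$.

For sufficiency, let $\nu$ be null with compact support, and put $\mu=c\nu$. Let $W\subseteq\mathbb C^q$ be the complement of the poles of $T$ and the zeros of the $S_j$. The identity $\int e^{x^{\mathsf T}T}S^v\,d\mu=0$ continues along every path in $W$.

A small loop around a generic point of $\{S_j=0\}$ multiplies the integrand by $e^{2\pi iv_j}$. So the identity remains true when $\mu$ is multiplied by $e^{2\pi in^{\mathsf T}v}$, for any $n\in\mathbb Z^b$.

Disintegrate $\mu$ over the fractional part $t$ of $v$. For almost every $t$, the fiber measure is a finite sum $\sum_n\mu_n\otimes\delta_{t+n}$ supported in $\operatorname{supp}\nu$. Apply uniqueness of Fourier coefficients at a countable dense set of $y$. For almost every $t$ this gives
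$$\sum_nS(y)^n\hat\mu_n(T(y))=0\ \text{ on }W,\qquad\hat\mu_n(z)=\int e^{x^{\mathsf T}z}\mu_n(dx).\tag{7}$$
It remains to show that each $\mu_n$ is zero.

By hypothesis, singletons are not dependent, so the $T_i$ are algebraically independent. Among the monomials $S^n$ in (7), choose a basis $e_1,\dots,e_r$ of their span over $\mathbb C(T)$. Clearing denominators, write
$$\Delta_0(T)S^n=\sum_ib_{in}(T)e_i .$$
In characteristic zero the geometric generic fiber of $T$ is reduced, and the $e_i$ remain linearly independent on it. So there are local algebraic sections $y_1(z),\dots,y_r(z)$ of $T$ with $\det\{e_i(y_l(z))\}\ne0$. Substituting these into (7) gives $\sum_nb_{in}\hat\mu_n=0$. Equivalently,
$$\sum_nb_{in}(-\partial_x)\mu_n=0,\qquad i=1,\dots,r.$$

For each $x$, the set $E=\{n:x\in\operatorname{supp}\mu_n\}$ is not dependent, by hypothesis. The columns of $(b_{in})$ indexed by $E$ therefore have a nonzero maximal minor $\Delta_E$. By Cramer's rule, $\Delta_E(-\partial_x)\mu_n=0$ near $x$ for every $n$.

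Only finitely many sets $E$ occur. The product of their minors thus gives a nonzero constant-coefficient operator that annihilates each $\mu_n$ everywhere. Since $\mu_n$ has compact support, $\mu_n=0$. ∎

**Corollary 2.** *(i) Gamma regression, indexed by rate and shape, is complete on every compact subset of an open set $\Theta$ if and only if no two points of $\Theta$ have equal rates and shapes that differ by a nonzero integer.*

*(ii) Beta regression, indexed by its two shapes, is complete on every compact subset of an open convex set $\Theta$ if and only if $\Theta$ contains no translate of the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$.*

*(iii) For every $d$, the scalar model with density proportional to $\prod_{j=1}^d(y+j)^{u_j}$ on $(0,1)$ is complete on every compact subset of $(0,1)^d$.*

*Proof.* In (i), take $T=-y$ and $S=y$. A set is then dependent exactly when it has at least two elements.

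In (ii), take $S=(y,1-y)$. The relations are the Laurent multiples of $w_1+w_2-1$. The Newton polygon of each nonzero multiple has the stated triangle as a Minkowski summand.

In (iii), no two points of the open cube differ by an integer vector, and singletons are not dependent. ∎

## 7. Concluding remarks

The two examples of Lee, Li and Chiaromonte (2013) lie on the boundary $d=q$. For semialgebraic models with uniform or normal errors, completeness fails beyond that boundary whenever the design has a positive continuous density on some ball. With uniform errors, there is no intermediate behavior near almost any point. Either GSIR spans the central class for every design confined to a neighborhood, or all regression functions solve one linear differential equation there.

These results concern the linear span recovered by GSIR at the population level. They do not give rates of estimation. Nor do they prevent recovery of the central $\sigma$-field, which the functions $E[\psi(Y)|X]$ always generate.

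We have not proved the dichotomy for normal errors with $d\le q$. The associated differential systems have irregular singularities, so (D1) and (D4) do not apply, although Theorem 2 still covers many such models. Our positive results also require bounded designs.
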